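\documentclass[3p]{elsarticle}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\newdefinition{proposition}{Proposition}[section]
\newdefinition{remark}{Remark}[section]
\newdefinition{example}{Example}
\newdefinition{theorem}{Theorem}[section]
\newdefinition{corollary}{Corollary}[section]
\newproof{proof}{\textbf{Proof}}
\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{A short proof of the direct formula for polynomial degree reduction in the $\mathcal{L}^2$-norm on a symmetric interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of the formula of Ben Abdallah, Henry and Ramanna for the canonical coefficients of the best $\mathcal{L}^2$-approximation, on an interval $[-l,l]$, of a polynomial of degree $N$ by a polynomial of degree at most $M<N$. The proof applies Lagrange interpolation once, with the exponents as nodes, and treats even and odd coefficients together. It needs no orthogonal polynomials, determinants or partial fractions. We also correct an index in the original statement, which affects the odd coefficients when $M$ is even.
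\end{abstract}
\end{frontmatter}

\section{Introduction}\label{section:introduction}
A polynomial that is only evaluated on a bounded interval can often be replaced by one of lower degree, which costs less to store and to evaluate. In computer aided design, this replacement is usually studied in terms of B\'ezier coefficients \cite{LPR,AitHaddou}. Motivated by machine learning models, Ben Abdallah, Henry and Ramanna \cite{BHR} studied it in the canonical basis $(1,X,X^2,\dots)$, for the $\mathcal{L}^2$-norm on $[-l,l]$. Their main result \cite[Theorem 4.2]{BHR} expresses every element of the reduction matrix as an explicit product. They prove it by passing to the Legendre basis and back, and then evaluating the resulting alternating sum through the roots and the leading coefficient of an auxiliary polynomial.

Two classical subjects are close to this result. First, after a separation by parity, the normal equations have a Cauchy matrix, and Schechter \cite{Schechter} inverted such matrices by Lagrange interpolation. Second, the error made in reducing a monomial is a multiple of a M\"untz--Legendre polynomial, whose coefficients Borwein, Erd\'elyi and Zhang \cite{BEZ} obtain from a contour integral. The formula can be deduced from either work, and we owe the idea of interpolating to the first. Our contribution is a proof that bypasses both. The unknown coefficients are rescaled Lagrange weights, and each normal equation is just the interpolation formula for one explicit polynomial. The verification takes one line, and it remains only to rewrite a product with factorials. We obtain the theorem for all $l>0$ and all $M<N$, with the correction described in Remark \ref{remark:correction}.

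The paper has four further sections. Section \ref{section:problem} sets up the problem, and Section \ref{section:interpolation} solves it for a monomial. Section \ref{section:factorial} puts the solution in the form given in \cite{BHR}, which completes the proof. Section \ref{section:computational} recovers the operation count and works out two examples.

\section{Problem statement}\label{section:problem}
Let $l\in\mathbb{R}_+^*$ and $M,N\in\mathbb{N}$ with $M<N$. We write $[\![a,b]\!]$ for the set of integers $i$ with $a\leq i\leq b$, and $\mathbb{R}_M[X]$ for the space of real polynomials of degree at most $M$. Empty sums equal $0$ and empty products equal $1$. We equip $\mathbb{R}[X]$ with the scalar product $\langle A,B\rangle_l=\frac{1}{2l}\int_{-l}^{l}A(x)B(x)\,dx$, for which
\begin{flalign}\label{eq:moments}
\langle X^j,X^i\rangle_l=
\begin{cases}
\dfrac{l^{j+i}}{j+i+1}&\text{if $j+i$ is even},\\
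0&\text{if $j+i$ is odd}.
\end{cases}&&
\end{flalign}
Given $P=\sum_{k=0}^Na_kX^k$, we seek the polynomial $Q=\sum_{j=0}^Mb_jX^j$ that minimizes $\langle Q-P,Q-P\rangle_l$. This is the orthogonal projection $\pi(P)$ of $P$ on $\mathbb{R}_M[X]$, that is, the unique $Q\in\mathbb{R}_M[X]$ satisfying the normal equations
\begin{flalign}\label{eq:normal}
\forall i\in[\![0,M]\!],\quad\langle Q,X^i\rangle_l=\langle P,X^i\rangle_l.&&
\end{flalign}
Let $v_{j,k}$ be the coefficient of $X^j$ in $\pi(X^k)$, for $(j,k)\in[\![0,M]\!]\times[\![0,N]\!]$, and let $V^{[M,N,l]}=(v_{j,k})$. Since $\pi$ is linear and fixes $\mathbb{R}_M[X]$, we have
\begin{flalign}\label{eq:b}
\forall j\in[\![0,M]\!],\quad b_j=a_j+\sum_{k=M+1}^{N}v_{j,k}a_k.&&
\end{flalign}
The problem is therefore to find $v_{j,k}$ for $k>M$.
\begin{remark}
In \cite{BHR}, the matrix $V^{[M,N,l]}$ is introduced as a product of two matrices. One sends $(a_0,\dots,a_N)$ to the coordinates of $\pi(P)$ in an orthonormal basis, and the other converts these to canonical coordinates. It is thus the same matrix as ours.
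\end{remark}

\section{Determining the projection of a monomial by interpolation}\label{section:interpolation}
In this section, we compute $\pi(X^k)$. Our only tool is Lagrange's formula: if $E\subset\mathbb{R}$ is finite and $f$ is a polynomial of degree less than $|E|$, then
\begin{flalign}\label{eq:lagrange}
f(t)=\sum_{j\in E}\lambda_j(t)f(j),\qquad\text{where }\lambda_j(t)=\prod_{i\in E\setminus\{j\}}\frac{t-i}{j-i}.&&
\end{flalign}
It holds because both sides have degree less than $|E|$ and agree on $E$.
\begin{theorem}\label{theorem:monomial}
Let $l\in\mathbb{R}_+^*$ and $M,k\in\mathbb{N}$. Let $E$ be the set of integers in $[\![0,M]\!]$ with the same parity as $k$, and let $w(t)=\prod_{i\in E}(t+i+1)$. Then
\begin{flalign}\label{eq:monomial}
\pi(X^k)=\sum_{j\in E}l^{k-j}\,\frac{w(j)}{w(k)}\,\lambda_j(k)\,X^j.&&
\end{flalign}
\end{theorem}
\begin{proof}
Let $Q\in\mathbb{R}_M[X]$ be the right-hand side, and let $i\in[\![0,M]\!]$. If $i\notin E$, then $\langle Q,X^i\rangle_l=0=\langle X^k,X^i\rangle_l$ by parity. If $i\in E$, then $f(t)=w(t)/(t+i+1)$ is a polynomial of degree $|E|-1$, so Eqs. (\ref{eq:moments}) and (\ref{eq:lagrange}) give
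\begin{flalign*}
\langle Q,X^i\rangle_l=\frac{l^{k+i}}{w(k)}\sum_{j\in E}\lambda_j(k)f(j)=\frac{l^{k+i}}{w(k)}f(k)=\frac{l^{k+i}}{k+i+1}=\langle X^k,X^i\rangle_l.&&
\end{flalign*}
Hence $Q$ satisfies Eq. (\ref{eq:normal}) for $P=X^k$.\indent$\blacksquare$
\end{proof}
\begin{remark}
For $l=1$ and $k>M$, Eq. (\ref{eq:monomial}) is equivalent to the known coefficient formula for the M\"untz--Legendre polynomial whose exponents are those of $E$ followed by $k$ \cite{BEZ}, so only the route to it is our concern. Schechter's inverse \cite{Schechter} would still have to be multiplied by the right-hand side of the normal equations, which leaves a sum to evaluate. Cramer's rule requires Cauchy's determinant. Another classical device is to regard the moments of the error as a rational function of the exponent; one then factors it, fixes its multiplicative constant and computes its residues. The proof above needs none of these steps, because $X^k$ enters the normal equations in the same way as the $X^j$ and so is simply one more point at which to evaluate $f$.
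\end{remark}

\section{Determining the elements of $V^{[M,N,l]}$ in factorial form}\label{section:factorial}
We now read off the theorem of \cite{BHR} from Eq. (\ref{eq:monomial}). A parameter $s\in\{0,1\}$ records the parity.
\begin{theorem}\label{theorem:V}
Let $l\in\mathbb{R}_+^*$ and $M,N\in\mathbb{N}$ with $M<N$. Then $v_{j,k}=0$ whenever $j+k$ is odd. Moreover, let $s\in\{0,1\}$, $d=\left\lfloor\frac{M-s}{2}\right\rfloor$ and $D=\left\lfloor\frac{N-s}{2}\right\rfloor$. For all $(m,n)\in[\![0,d]\!]\times[\![d+1,D]\!]$,
\begin{flalign}\label{eq:V}
v_{2m+s,2n+s}=\frac{(-1)^{d-m}\,l^{2(n-m)}\,(2n+s)!}{2^{n-m}(n-m)!\,(d-m)!\,(2m+s)!}\prod_{r=n-d}^{n-m-1}r\prod_{r=d+m+s+1}^{d+n+s}\frac{1}{2r+1}.&&
\end{flalign}
\end{theorem}
\begin{proof}
The first claim holds because only exponents with the parity of $k$ occur in Eq. (\ref{eq:monomial}). For the second, take $j=2m+s$ and $k=2n+s$, so that $E=\{2i+s:i\in[\![0,d]\!]\}$. Grouping the factors with $i<m$ and those with $i>m$ gives
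\begin{flalign*}
\lambda_j(k)=\prod_{i\in[\![0,d]\!]\setminus\{m\}}\frac{n-i}{m-i}=\frac{n!}{m!\,(n-m)!}\cdot\frac{(-1)^{d-m}}{(d-m)!}\prod_{r=n-d}^{n-m-1}r.&&
\end{flalign*}
Since $w(2t+s)=\prod_{r=t+s}^{d+t+s}(2r+1)$ for $t\in\mathbb{N}$, we also have
\begin{flalign*}
\frac{w(j)}{w(k)}=\prod_{r=m+s}^{n+s-1}(2r+1)\prod_{r=d+m+s+1}^{d+n+s}\frac{1}{2r+1}.&&
\end{flalign*}
Finally, separating the integers of $[\![j+1,k]\!]$ into even and odd ones gives
\begin{flalign*}
\frac{n!}{m!}\prod_{r=m+s}^{n+s-1}(2r+1)=\frac{(2n+s)!}{2^{n-m}(2m+s)!}.&&
\end{flalign*}
Substituting these three equalities in $v_{j,k}=l^{k-j}\lambda_j(k)\,w(j)/w(k)$ yields Eq. (\ref{eq:V}).\indent$\blacksquare$
\end{proof}
\begin{remark}\label{remark:correction}
In the notation of \cite[Theorem 4.2]{BHR}, the pair $(d,D)$ is $(p,q)$ for $s=0$ and $(p_1,q_1)$ for $s=1$. Our first claim contains the first two formulas of that theorem, and the case $s=0$ is the third. The case $s=1$ is the fourth, except that its right-hand side is printed there with $p=\lfloor M/2\rfloor$ instead of $p_1=\lfloor(M-1)/2\rfloor$. The two agree when $M$ is odd, but the change is necessary when $M\geq2$ is even. For instance, when $M=2$ the printed expression for $v_{1,3}$ contains the factor $\prod_{r=0}^{0}r=0$, whereas $\pi(X^3)=\frac{3}{5}l^2X$.
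\end{remark}
The recurrences of \cite{BHR} follow, with the same correction for $s=1$.
\begin{corollary}\label{corollary}
With the notation of Theorem \ref{theorem:V}, let $(m,n)\in[\![0,d]\!]\times[\![d+1,D]\!]$. Then
\begin{flalign*}
v_{2m+2+s,2n+s}&=-\frac{(n-m)(d-m)(2(d+m+s)+3)}{l^2(n-m-1)(m+1)(2m+2s+1)}\,v_{2m+s,2n+s}\quad\text{if $m<d$},&&\\
v_{2m+s,2n+2+s}&=\frac{l^2(n+1)(2n+2s+1)(n-m)}{(n-m+1)(n-d)(2(d+n+s)+3)}\,v_{2m+s,2n+s}\quad\text{if $n<D$}.&&
\end{flalign*}
\end{corollary}
\begin{proof}
Divide Eq. (\ref{eq:V}) at $(m+1,n)$, or at $(m,n+1)$, by its nonzero value at $(m,n)$. Then use $(2t+s+1)(2t+s+2)=2(t+1)(2t+2s+1)$, valid for $s\in\{0,1\}$, with $t=m$ or $t=n$ respectively.\indent$\blacksquare$
\end{proof}

\section{Computational complexity and examples}\label{section:computational}
We close by recovering the operation count of \cite{BHR} and by applying Theorem \ref{theorem:monomial} by hand.
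\begin{proposition}
The coefficients $(b_0,\dots,b_M)$ can be computed from $l$ and $(a_0,\dots,a_N)$ in $\mathcal{O}((M+1)(N-M))$ arithmetic operations.
\end{proposition}
\begin{proof}
For each $s$ such that $0\leq d<D$, Eq. (\ref{eq:V}) gives the element with $(m,n)=(0,d+1)$ in $\mathcal{O}(M+1)$ operations. Corollary \ref{corollary} gives each further element from a neighbour in $\mathcal{O}(1)$ operations. Eq. (\ref{eq:b}) involves at most $(M+1)(N-M)$ nonzero elements and uses each of them once.\indent$\blacksquare$
\end{proof}
\begin{example}$N=7$, $M=5$.
\newline
For $k=6$, we have $E=\{0,2,4\}$, and $w(t)=(t+1)(t+3)(t+5)$ takes the values $15,105,315,693$ at $0,2,4,6$. For $k=7$, we have $E=\{1,3,5\}$, and $w(t)=(t+2)(t+4)(t+6)$ takes the values $105,315,693,1287$ at $1,3,5,7$. In both cases the weights $\lambda_j(k)$ are $1,-3,3$. Therefore
\begin{flalign*}
\pi(X^6)=\frac{5}{231}l^6-\frac{5}{11}l^4X^2+\frac{15}{11}l^2X^4,\qquad
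\pi(X^7)=\frac{35}{429}l^6X-\frac{105}{143}l^4X^3+\frac{21}{13}l^2X^5,&&
\end{flalign*}
in agreement with the matrix $V^{[5,7,l]}$ of \cite[Example 1]{BHR}.
\end{example}
\begin{example}$N=5$, $M=4$.
\newline
This is a case where Remark \ref{remark:correction} matters. For $k=5$, we have $E=\{1,3\}$, the weights are $-1,2$, and $w(t)=(t+2)(t+4)$ takes the values $15,35,63$ at $1,3,5$. Therefore
\begin{flalign*}
\pi(X^5)=-\frac{5}{21}l^4X+\frac{10}{9}l^2X^3.&&
\end{flalign*}
For $l=1$, the error is $(63X^5-70X^3+15X)/63$, which is the monic Legendre polynomial of degree $5$, as it must be.
\end{example}

\end{document}
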